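# On the Superlinear Convergence of the Regula-falsi-type Method and Quadratic Polynomial Automorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $0$ solve the generalized equation $0\in f(x)+g(x)+F(x)$ in $\mathbb R^n$, and let the linearized problem have a single-valued Lipschitz local solution map $s(y)=Sy+O(\|y\|^2)$. We ask when the Regula-falsi-type method, with the integral divided difference, is R-superlinear from every nearby starting point. For affine $f$ and quadratic $g$, this happens if and only if $x\mapsto x+\frac12S\nabla^2g(0)(x,x)$ has a polynomial inverse. Otherwise, if $s$ is analytic, almost every nearby starting point gives only linear convergence. The proof settles an open question in algebra: over an infinite field of characteristic not two, every finite-dimensional commutative right-nilalgebra is Engel. From the recent counterexample to the Jacobian conjecture we deduce that superlinear convergence does not force invertibility in any degree $d\ge12$.

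**Keywords:** Generalized equations, Regula falsi, Superlinear convergence, Divided difference, Polynomial automorphism, Engel algebra.

## 1 Introduction

Consider the generalized equation
$$0\in f(x)+g(x)+F(x),\tag{1}$$
where $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is set-valued and $f,g$ have Lipschitz derivatives near a solution, which we place at the origin.

For $F=\{0\}$, Cătinaş [2] combined a Newton step for $f$ with a secant step for $g$. Geoffroy and Piétrus [3] carried this superlinear method over to (1). Alam, Rashid and Alom [1] then froze one node of the divided difference, so that a single starting point suffices.

---
**Algorithm 1 (The Regula-falsi-type Method).** Choose $x_0$. For $k=0,1,2,\dots$, find $x_{k+1}$ with
$$0\in f(x_k)+g(x_k)+(\nabla f(x_k)+[x_0,x_k;g])(x_{k+1}-x_k)+F(x_{k+1}).$$

---

The estimate in [1, Theorem 3.2] is $\|x_{k+1}\|\le\gamma\|x_k\|\max\{\|x_k\|,\|x_0\|\}$. It is called superlinear there, but its last factor does not tend to zero, and the scalar regula falsi is well known to be linear in general. This suggests a question: *for which problems is Algorithm 1 really superlinear from every nearby starting point?*

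For a smooth stationary iteration, the worst root-convergence factor over all orbits is the spectral radius of the derivative [4, §10.1]. Superlinear convergence of an individual orbit has been characterized in terms of its iterates [5]. Neither result answers our question. Each $x_0$ defines its own iteration map, and only one orbit of that map is run. These orbits might all avoid the nonzero eigenvalues.

Under the regularity condition (R) of Section 2, we show that this cannot happen for affine $f$ and quadratic $g$. For equations, the main result (Theorem 3.3) reads as follows.

> *Let $g$ be a quadratic system with a nonsingular zero, and let $f=0$, $F=\{0\}$. Algorithm 1, with the integral divided difference, is R-superlinear from every nearby starting point if $g$ is a polynomial automorphism. If $g$ is not, it is only linear from almost every nearby starting point.*

The question leads to finite-dimensional commutative algebras satisfying $x(x(\cdots(xx)))=0$, called right-nilalgebras. We need them to be Engel, meaning that all multiplication operators are nilpotent. Gerstenhaber [6] proved this in characteristic zero when the powers vanish under every bracketing. For the single identity above, in characteristic not two or three, it was known for at most four factors, by Gutiérrez Fernández's solution [8] of a conjecture from [7], and in dimension at most four [9]. Piontkovski and Zitan [10] leave the general case open. Theorem 2.1 proves it, and Corollary 2.2 answers their Question 9.1.

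Section 2 contains the notation and the algebra. Section 3 treats linear and superlinear convergence and ends with two examples. Section 4 summarizes the results.

## 2 Notations and Preliminary Results

Norms are Euclidean, and $\mathbb B_\delta$ is the closed ball of radius $\delta$ about $0$. We always use the divided difference
$$[x,y;g]=\int_0^1\nabla g(x+t(y-x))\,dt.$$
Put $\tilde f(x)=f(x)-f(0)-\nabla f(0)x$, define $\tilde g$ likewise, and let
$$J=\nabla f(0)+\nabla g(0),\qquad P(x)=f(0)+g(0)+Jx+F(x).$$

**Definition 2.1.** Condition **(R)** holds if there are neighborhoods $U,V$ of $0$, a Lipschitz map $s:V\to U$ and a matrix $S$ such that
$$P^{-1}(y)\cap U=\{s(y)\}\quad(y\in V),\qquad s(y)=Sy+O(\|y\|^2).$$

This is Robinson's strong regularity [11] together with an expansion of $s$, so it is stronger than the pseudo-Lipschitz condition of [1]. It holds with $s$ linear in two standard cases:

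- $F=\{0\}$ and $J$ is nonsingular. Then $S=J^{-1}$.
- $F$ is the normal cone map of a convex polyhedron, $-f(0)-g(0)$ lies in the relative interior of $F(0)$, and $W^TJW$ is nonsingular, where the columns of $W$ are a basis of $F(0)^\perp$. Then $S=W(W^TJW)^{-1}W^T$.

**Definition 2.2.** A sequence $x_k\to0$ is *R-superlinear* if $\|x_k\|^{1/k}\to0$. It is *exactly linear* if $0<\limsup\|x_k\|^{1/k}<1$. A *polynomial automorphism* is a polynomial map with a polynomial inverse.

The first lemma is a standard invariant cone argument.

**Lemma 2.1.** *Let $K\in\mathbb C^{n\times n}$ and $K^nv\ne0$. There are $\varepsilon,c,\mu>0$ such that every sequence with $\|v_0-v\|\le\varepsilon$ and $\|v_{k+1}-Kv_k\|\le\varepsilon\|v_k\|$ for all $k$ satisfies $\|v_k\|\ge c\mu^k$.*

*Proof.* Write $z=z'+z''$ according to $\mathbb C^n=\operatorname{ran}K^n\oplus\ker K^n$, so that $v'\neq0$. Choose $\mu>0$ with $\|Kz'\|\ge3\mu\|z'\|$. Choose a norm $|\cdot|$ on $\ker K^n$ with $|Kz''|\le\mu|z''|$, scaled so that $|v''|<\|v'\|$.

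For small $\varepsilon$ we have $|v_0''|\le\|v_0'\|$ and $\|v_0'\|\ge\|v'\|/2$, and $e_k=v_{k+1}-Kv_k$ satisfies
$$\max\{\|e_k'\|,|e_k''|\}\le\mu\max\{\|v_k'\|,|v_k''|\}.$$
Induction gives $|v_{k+1}''|\le2\mu\|v_k'\|\le\|v_{k+1}'\|$, and the claim follows. $\square$

An *algebra* is a vector space with a bilinear product, not necessarily associative. We write $L_xy=xy$, $x^1=x$ and $x^{k+1}=L_xx^k$. We quote two results.

- **Fixed points** (see Serre [12, Theorem 1.2]). Over an algebraically closed field of characteristic not two, every polynomial map $\sigma$ of a finite-dimensional affine space to itself with $\sigma\circ\sigma=\mathrm{id}$ has a fixed point.
- **Wang's theorem** [13]. A polynomial map $\mathbb R^n\to\mathbb R^n$ of degree at most two with nonzero constant Jacobian determinant is a polynomial automorphism.

**Theorem 2.1.** *Let $A$ be a finite-dimensional commutative algebra over an infinite field of characteristic not two. If $x^m=0$ for some $m\ge2$ and all $x\in A$, then every $L_x$ is nilpotent.*

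*Proof.* The field is infinite, so the identity persists over its algebraic closure, where we now work. The polynomial map $\sigma(x)=-(x+x^2+\dots+x^{m-1})$ satisfies $(I-L_x)\sigma(x)=-x$, that is,
$$x+\sigma(x)=x\,\sigma(x).\tag{2}$$
This relation is symmetric in $x$ and $y=\sigma(x)$. Hence $(I-L_y)x=-y=(I-L_y)\sigma(y)$. The polynomial $\det(I-L_{\sigma(x)})$ equals $1$ at $x=0$. So $\sigma(\sigma(x))=x$ on a Zariski dense set, and therefore everywhere.

Differentiating (2) gives
$$(I-L_x)\nabla\sigma(x)=-(I-L_{\sigma(x)}).\tag{3}$$
Suppose some $L_x$ is not nilpotent. After scaling $x$, there is a linear form $\ell\ne0$ with $\ell L_x=\ell$. Thus
$$\Lambda=\{z\in A:\ell L_z=\ell\}$$
is a nonempty affine subspace, and $0\notin\Lambda$. Applying $\ell$ to (3) shows that $\sigma(\Lambda)\subseteq\Lambda$.

The involution $\sigma$ therefore has a fixed point $z\in\Lambda$. By (2), $z^2=2z$, so $0=z^m=2^{m-1}z$. This contradicts $0\notin\Lambda$. $\square$

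**Corollary 2.1.** *For a commutative product on $\mathbb R^n$, the following are equivalent:*

(i) *$x^{n+1}=0$ for all $x$;*

(ii) *every $L_x$ is nilpotent;*

(iii) *$G(x)=x+x^2$ is a polynomial automorphism.*

*Proof.* Theorem 2.1 and $x^{n+1}=L_x^nx$ give (i)$\Leftrightarrow$(ii). Since $\nabla G(tx)=I+2tL_x$, (ii) is equivalent to $\det\nabla G\equiv1$. This is equivalent to (iii) by Wang's theorem and the chain rule. $\square$

The next consequence is not needed later. In the language of [10], it says that principal train algebras are train algebras in the sense of Lyubich.

**Corollary 2.2.** *Let $A$ be a finite-dimensional commutative algebra over an infinite field $\mathbb K$ of characteristic not two, and let $\omega:A\to\mathbb K$ be a nonzero homomorphism. Suppose that $\sum_{j=0}^{m-1}\gamma_j\omega(x)^jx^{m-j}=0$ for all $x$, with constants $\gamma_j$ and $\gamma_0=1$. Then the characteristic polynomial of $L_x$ depends only on $\omega(x)$.*

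*Proof.* We may take $\mathbb K$ algebraically closed. Theorem 2.1 applies to $\ker\omega$. For $u\in\ker\omega$ we have $L_uA\subseteq\ker\omega$, so $L_u$ is nilpotent on $A$.

Put $\pi(\alpha)=\sum\gamma_j\alpha^j$ and $p_x(T)=\sum\gamma_j\omega(x)^jT^{m-1-j}$, and write $p_x(1)-p_x(T)=(1-T)q_x(T)$. Since $p_x(L_x)x=0$, the rational map $\sigma(x)=-q_x(L_x)x/\pi(\omega(x))$ satisfies (2) and (3) wherever $\pi(\omega(x))\ne0$.

Let $\det(I-L_x)=0$ at such a point, and define $\Lambda$ as above. It contains $x$ and $\sigma(x)$. It misses $\ker\omega$, so $\omega$ is a nonzero constant on it. Applying $\omega$ to (2) gives $\omega(x)=2$.

Thus all zeros of $\det(I-L_x)$ lie in finitely many hyperplanes $\omega=\text{const}$. This determinant is therefore a polynomial in $\omega(x)$, and scaling $x$ finishes the proof. $\square$

## 3 Convergence Analysis

Condition (R) is assumed throughout this section. For small $a$, define
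$$M(a)=S[a,0;\tilde g],\qquad K(a)=M(a)(I+M(a))^{-1}.$$
One of these matrices is nilpotent if and only if the other is.

**Lemma 3.1.** *Let $\nabla f,\nabla g$ be $\kappa$-Lipschitz on $\mathbb B_r$. There are $\delta,C>0$, depending only on $\kappa$, $r$ and the data in (R), such that for $a,x\in\mathbb B_\delta$ the inclusion*
$$0\in f(x)+g(x)+(\nabla f(x)+[a,x;g])(\hat x-x)+F(\hat x)$$
*has exactly one solution $\hat x=T_a(x)$ in $\mathbb B_\delta$. Moreover, $\|K(a)\|\le1$ and*
$$\|T_a(x)\|\le C(\|a\|+\|x\|)\|x\|\le\tfrac12\|x\|,\tag{4}$$
$$\|T_a(x)-K(a)x\|\le C\|x\|^2.\tag{5}$$

*Proof.* Put $E=\nabla\tilde f(x)+[a,x;\tilde g]$ and
$$Z(z)=E(x-z)-\tilde f(x)-\tilde g(x).$$
Then $\|E\|\le2\kappa(\|a\|+\|x\|)$ and $\|\tilde f(x)+\tilde g(x)\|\le\kappa\|x\|^2$. On $\mathbb B_\delta$, the map $Z$ is bounded by $9\kappa\delta^2$ and is $4\kappa\delta$-Lipschitz.

The inclusion says $Z(\hat x)\in P(\hat x)$. For small $\delta$ this is equivalent to $\hat x=s(Z(\hat x))$, and $s\circ Z$ is a $\frac12$-contraction of $\mathbb B_\delta$. Its fixed point satisfies $\|\hat x\|\le2\|s(Z(0))\|$, which gives (4). By (R),
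$$\hat x=SE(x-\hat x)-S\tilde f(x)-S\tilde g(x)+O\big((\|a\|+\|x\|)^2\|x\|^2\big).\tag{6}$$
Since $SE=M(a)+O(\|x\|)$, we obtain $(I+M(a))\hat x=M(a)x+O(\|x\|^2)$. Taking $\delta$ so small that $\|M(a)\|\le\frac12$ gives the remaining claims. $\square$

From now on, *the sequence from $x_0$* means $x_{k+1}=T_{x_0}(x_k)$. It is the only sequence generated by Algorithm 1 that stays in $\mathbb B_\delta$. By (4) and (5),
$$\|x_{k+n}-K(x_0)^nx_k\|\le nC\|x_k\|^2.\tag{7}$$

### 3.1 Linear Convergence

In this subsection $f,g$ are of class $C^3$ and $\nabla^2f(0)=0$. Give $\mathbb R^n$ the commutative product
$$xy=\tfrac12S\nabla^2g(0)(x,y),\qquad\text{and put}\quad G(x)=x+x^2.\tag{8}$$

**Lemma 3.2.** *If $u^{n+1}\ne0$, there are $c,\mu,t_0>0$ such that, for $0<|t|\le t_0$, the sequence from $tu$ satisfies $\|x_k\|\ge c\mu^k|t|^{k+1}$ for all $k$.*

*Proof.* For $\|x\|\le\|a\|$ we have
$$SE=L_{a+x}+O(\|a\|^2),\qquad S\tilde f(x)+S\tilde g(x)=x^2+O(\|x\|^3).$$
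Hence (4) and (6) give $T_a(x)=ax+O(\|a\|^2\|x\|)$. The vectors $v_k=x_k/t^{k+1}$ therefore satisfy $v_0=u$ and $\|v_{k+1}-L_uv_k\|\le C'|t|\|v_k\|$, with $C'$ independent of $k$ and $t$. Since $L_u^nu\ne0$, Lemma 2.1 applies. $\square$

**Theorem 3.1.** *Assume (R), let $f,g$ be of class $C^3$ with $\nabla^2f(0)=0$, and suppose that $G$ in (8) is not a polynomial automorphism.*

(a) *For every $u$ outside a proper algebraic cone, the sequence from $tu$ is exactly linear for all sufficiently small $t\neq0$.*

(b) *If $f,g,s$ are real analytic near $0$, the sequence from almost every point of some ball about $0$ is exactly linear.*

*Proof.* By Corollary 2.1, the cone $\{u:u^{n+1}=0\}$ is proper. Lemma 3.2 and (4) give (a).

For (b), extend $f,g,s$ holomorphically and define $T_a(x)$ as the fixed point of $s\circ Z$. The estimates in Lemmas 3.1 and 3.2 then hold for complex $a,x,t$ with the same proofs, for some $\delta\le1$. The map $T_a(x)$ is holomorphic in $(a,x)$, being a uniform limit of Picard iterates. So the $k$th iterate $x_k(a)$ from $a$ is holomorphic for $\|a\|<\delta$.

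Fix a real unit vector $u$ with $u^{n+1}\ne0$. The functions
$$\varphi_k(t)=k^{-1}\log\|x_k(tu)\|$$
are subharmonic and nonpositive for $|t|<\delta$. Let $D$ be the open upper half-disc with diameter $\Gamma=(-\delta/2,\delta/2)$. By Lemma 3.2 there is $t_*\in D$ at which the $\varphi_k$ are bounded below. If $\nu$ is the harmonic measure of $D$ at $t_*$, then
$$\varphi_k(t_*)\le\int_{\partial D}\varphi_k\,d\nu\le\int_\Gamma\varphi_k\,d\nu.$$
By Fatou's lemma, $\liminf(-\varphi_k)$ is $\nu$-integrable on $\Gamma$. The measure $\nu$ has positive density there, so $\limsup\varphi_k(t)>-\infty$ for almost every $t\in\Gamma$. This holds for almost every $u$, and $\Gamma$ does not depend on $u$. Integration in polar coordinates proves (b). $\square$

### 3.2 Superlinear Convergence

We first allow $f$ to vary, which gives a criterion for general $g$. Fix $g$, $F$ and the values $f(0)$, $\nabla f(0)$. These determine $P$ and $M$. Call $f$ *admissible* if it has these values and a Lipschitz derivative near $0$.

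**Theorem 3.2.** *Assume (R), and let $\nabla g$ be Lipschitz near $0$. The following are equivalent:*

(i) *$M(a)$ is nilpotent for all $a$ near $0$;*

(ii) *for each admissible $f$ there is $C'$ such that the sequence from every $x_0$ near $0$ satisfies $\|x_{k+n}\|\le C'\|x_k\|^2$ for all $k$;*

(iii) *for each admissible $f$, the sequence from every $x_0$ near $0$ is R-superlinear.*

*Proof.* Estimate (7) gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) follows because $x_k\to0$.

Suppose (i) fails. Choose small $a_j\neq0$ with $\|a_{j+1}\|\le\|a_j\|/4$ and $K_j=K(a_j)$ not nilpotent. Take $0\ne v_j\in\operatorname{ran}K_j^n$. Then $K_j^nv_j\ne0$, and $v_j=Sp_j$ for some $p_j$.

Let $t_j>0$ be so small that $t_j\|p_j\|\le\|a_j\|^2$ and that $z_j=s(t_jp_j)$ satisfies $\|z_j\|\le\|a_j\|$. Let $\phi$ be smooth, supported in $\mathbb B_{1/4}$ and equal to $1$ near $0$. Define $f$ by
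$$\tilde f(x)=\sum_jc_j\,\phi\Big(\frac{x-a_j}{\|a_j\|}\Big),\qquad c_j=\nabla\tilde g(a_j)(a_j-z_j)-\tilde g(a_j)-t_jp_j.$$
The supports are disjoint and $c_j=O(\|a_j\|^2)$. Hence $f$ is admissible, with a Lipschitz bound for $\nabla f$ that does not depend on the $t_j$. The constants $\delta,C$ of Lemma 3.1 are then also independent of the $t_j$.

Let $\varepsilon_j$ be given by Lemma 2.1 for $K_j$ and $v_j$. Decrease $t_j$ until
$$\|z_j/t_j-v_j\|\le\varepsilon_j,\qquad C\|z_j\|\le\varepsilon_j.$$
For large $j$, start from $x_0=a_j$. In the first step $Z(z_j)=t_jp_j$, so $x_1=z_j$. By (4) and (5), Lemma 2.1 applies to the sequence $x_{k+1}/t_j$. Thus the sequence from $a_j$ is exactly linear, and (iii) fails. $\square$

This proof uses the freedom in $f$ to steer $x_1$. For quadratic $g$, Theorem 2.1 makes that freedom unnecessary.

**Theorem 3.3.** *Assume (R). Let $f$ be affine and let $g$ be a polynomial map of degree at most two. The following are equivalent:*

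(i) *the sequence from every $x_0$ near $0$ is R-superlinear;*

(ii) *there is $C'$ such that the sequence from every $x_0$ near $0$ satisfies $\|x_{k+n}\|\le C'\|x_k\|^2$ for all $k$;*

(iii) *$G(x)=x+S\tilde g(x)$ is a polynomial automorphism.*

*If these conditions fail and $s$ is real analytic near $0$, then the sequence from almost every $x_0$ near $0$ is exactly linear.*

*Proof.* Here $G$ is the map in (8), and $M(a)=L_a$. Corollary 2.1 and Theorem 3.2 give (iii)$\Rightarrow$(ii)$\Rightarrow$(i). Theorem 3.1 gives (i)$\Rightarrow$(iii) and the last assertion. $\square$

For $f=0$ and $F=\{0\}$ we have $G=\nabla g(0)^{-1}g$, which yields the statement in the introduction.

### 3.3 Two Examples

Here $f=0$ and $F=\{0\}$. The first example shows that the superlinear case of Theorem 3.3 does not reduce to finite termination. The map is adapted from five-dimensional examples of de Bondt and Sun; see [14, 15].

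**Example 3.1.** On $\mathbb R^5$ let
$$g(t,p,q,r,v)=(t,\ p-2tv,\ q-v^2,\ r-2pv+2tq,\ v-p^2+2tr).$$
This is a polynomial automorphism: $t=g_1$ and $v=g_5+g_2^2-2g_1g_4+4g_1^2g_3$, and then $p,q,r$ are recovered in turn. *For small $\tau\ne0$, the sequence from $(\tau,0,0,\tau,0)$ has R-order exactly $\psi=1.3247\ldots$, the real root of $\psi^3=\psi+1$.*

Indeed, $x_1=(0,4\tau^3,0,0,2\tau^2)$. Write $\Delta v_k=v_k-v_{k-1}$, and similarly for the other coordinates. For $k\ge2$ the method reads $t_k=0$ and
$$p_k=\tau\Delta v_k,\qquad q_k=v_{k-1}v_k,$$
$$r_k=p_{k-1}v_k+p_kv_{k-1}-\tau\Delta q_k,\qquad v_k=p_{k-1}p_k-\tau\Delta r_k.$$
Thus $r_2=\tau v_1(2v_2-v_1)$ and $v_2=-\tau^2v_1^2$. For $k\ge3$ we have $\tau\Delta q_k=v_{k-1}(p_k+p_{k-1})$, whence $\tau r_k=p_{k-1}p_k$ and $v_k=\tau r_{k-1}$.

With $y_k=\tau^2v_k$ and $\eta=2\tau^4$, this gives $y_1=\eta$, $y_2=-\eta^2$, $y_3=-\eta^2-2\eta^3$ and
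$$y_k=(y_{k-1}-y_{k-2})(y_{k-2}-y_{k-3})\qquad(k\ge4).$$
So $y_4\sim2\eta^4$, $y_5\sim-2\eta^5$ and $y_6\sim-2\eta^6$ as $\eta\to0$. The ratios $\rho_k=y_k/y_{k-1}$ therefore satisfy $0<|\rho_k|\le\frac14$ for $k=4,5,6$. These bounds persist, since
$$\rho_k=\rho_{k-2}\rho_{k-3}\frac{1-\rho_{k-1}}{1-\rho_{k-3}}\qquad(k\ge7).$$
For $\lambda_k=-\log|\rho_k|$ we get $|\lambda_k-\lambda_{k-2}-\lambda_{k-3}|\le\log2$. Comparing the positive sequences $\lambda_k\pm\log2$ with multiples of $\psi^k$ gives $\lambda_k\asymp\psi^k$. Finally $\|x_k\|\sim|\tau v_{k-1}|$ as $k\to\infty$, so $-\log\|x_k\|\asymp\psi^k$.

The second example shows that Theorem 3.3 needs a restriction on the degree, and that Theorem 3.2 needs $f$ to vary.

**Theorem 3.4.** *For every $d\ge12$ there is a homogeneous polynomial map $H:\mathbb R^{13}\to\mathbb R^{13}$ of degree $d$ with the following properties. For $g=\mathrm{id}+H$, $f=0$ and $F=\{0\}$, the sequence from every $x_0$ near $0$ is R-superlinear. However, $g$ is not injective, $\det\nabla g$ is not constant, and $M(a)$ fails to be nilpotent for almost every $a$.*

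*Proof.* Alpöge's counterexample to the Jacobian conjecture (see [16, Theorem 3.3]) is the map
$$\big((1+xy)h,\ y+3xh,\ 2x-3x^2y-x^3z\big),\qquad h=(1+xy)^2z+y^2(4+3xy),$$
whose Jacobian determinant is $-2$. Substitute $\zeta=z-4y^2$ for $z$ and $Y=y-x\zeta/3$ for $y$. This is a composition of two shears, one of which is used in [17, §5]. It turns $h$ into $\tilde h=\zeta+2xY\zeta+4Y^2+3xyY^2$. Reordering and scaling the components gives
$$\Phi=\big(x-\tfrac32x^2y,\ Y+3x\tilde h,\ (1+xY)\tilde h\big),$$
of degree at most $12$ and Jacobian determinant $1$. Its last two components have the form $(y,z)+\sum_{j=1}^5x^jp_j(y,z)$.

We now add variables and homogenize in the manner of Bass, Connell and Wright [18], keeping the form of the first component. With $w_1,\dots,w_4\in\mathbb R^2$ and $\xi=(x,(y,z),w_1,\dots,w_4)\in\mathbb R^{11}$, put
$$N(\xi)=\big(-\tfrac32x^2y,\ xp_1-w_1,\ x^2p_2-w_2,\ x^3p_3-w_3,\ x^4p_4-w_4,\ x^5p_5\big).$$
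For $\theta\ne0$, let $R_0,\dots,R_4$ be the five two-dimensional blocks of $\mathrm{id}+\theta N$. Replacing $R_0$ by
$$\sum_{j=0}^4\theta^jR_j=(y,z)+\sum_{j=1}^5(\theta x)^jp_j$$
preserves the Jacobian determinant. The first three components become $\Phi$ conjugated by $x\mapsto\theta x$, and the others are unitriangular in the $w_j$. Hence $\det(I+\theta\nabla N)=1$ for all $\theta$, and $\nabla N$ is nilpotent.

Define
$$H(\xi,t,v)=\big(t^dN(\xi/t),\ 0,\ cv\big),\qquad c=-\tfrac32t^{d-3}xy.$$
This is a homogeneous polynomial map of degree $d$, and its first component is $cx$. Its Jacobian is block triangular with characteristic polynomial $\lambda^{12}(\lambda-c)$. Thus $\det\nabla g=1+c$, and $M(a)=\nabla H(a)/d$ is not nilpotent when $c(a)\ne0$. On the set $c=-1$ the value of $g$ does not depend on $v$, so $g$ is not injective.

Every starting point $a$ lies in a hyperplane $\Pi=\ker\ell$ with $\ell=\alpha x+\beta v\neq0$. We have $\ell\circ H=c\,\ell$. Hence $g(\Pi)\subseteq\Pi$, and $\ell\,\nabla H=c\,\ell$ at the points of $\Pi$. It follows that $[a,b;g]$ preserves $\Pi$ for $b\in\Pi$, so the sequence from $a$ stays in $\Pi$.

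It also follows that $\nabla H(a)$ acts on $\mathbb R^{13}/\Pi$ as multiplication by $c(a)$. Its restriction to $\Pi$ therefore has characteristic polynomial $\lambda^{12}$. So $K(a)^{13}x_k=0$ for all $k$, and (7) gives R-superlinear convergence. $\square$

## 4 Concluding Remarks

In finite dimensions, under (R) and with the integral divided difference, we have characterized R-superlinear convergence of Algorithm 1 from all nearby starting points in two settings. If it is required for every admissible $f$, the condition is that $M(a)$ be nilpotent for all small $a$. If $f$ is affine and $g$ is quadratic, the condition is that $x+S\tilde g(x)$ be a polynomial automorphism.

The second characterization rests on the fact that commutative right-nilalgebras are Engel, and it fails for homogeneous nonlinearities of every degree at least twelve. We have not decided whether superlinear convergence forces a constant Jacobian determinant for homogeneous nonlinearities of degrees three to eleven. Infinite-dimensional spaces are also not treated.
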